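\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\def\ET{\mathrm{ET}}
\def\ER{\mathrm{ER}}
\def\gen{\mathcal{A}}
\def\dd{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Speed and Accuracy in Ideal Networks:\\ A Short Proof of the Performance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Srivastava and Leonard on the expected decision time and the error rate of the reduced drift diffusion model (DDM). This model describes one member of a decision-making network by a centralized DDM plus an independent Ornstein-Uhlenbeck error. For positive drift, zero initial evidence and thresholds $\pm\eta$, both quantities lie between their centralized values at the thresholds $\eta\pm K/\sqrt\mu$, where $\mu$ is the node certainty index, provided that $K$ exceeds an explicit constant and $\eta\ge K/\sqrt\mu$. The constant depends on the drift, the group size and $\mu$, but not on $\eta$. The bounds hold with no exceptional probability. The proof consists of a reflection identity, one supermartingale and Jensen's inequality. With a constant that depends on the spectral gap, it also applies to the coupled DDM on a connected undirected graph.
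\end{abstract}

\section{Introduction}

A group that pools noisy evidence can decide more reliably than any of its members alone. When the pooling takes place over a network, however, each member sees the group average only up to a disagreement error. A basic question is how much this error changes the speed and the accuracy of a decision.

The standard model for a choice between two alternatives is the \emph{drift diffusion model} (DDM)~\cite{Bogacz}. Poulakakis, Scardovi and Leonard~\cite{PSL} studied DDMs coupled through a graph Laplacian. Srivastava and Leonard~\cite{SL} approximated each node of this coupled DDM by a \emph{reduced DDM}, in which the disagreement error is a scalar Ornstein-Uhlenbeck (O-U) process. Their main estimate~\cite[Proposition~8]{SL} says that, for large thresholds and a sufficiently large constant $K$, the error changes the performance by no more than a shift of $K/\sqrt\mu$ in the threshold of a centralized decision-maker. This estimate is the subject of the present paper.

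The argument in~\cite{SL} controls the error along its whole path. It imports the asymptotically exponential law of O-U first passage times~\cite{NRS}, estimates the special functions in the mean of that law, derives a maximal inequality up to a fixed time, and then replaces that time by the decision time. The conclusion is asserted with a probability that deteriorates as the threshold grows. We look at the error only at the instant of decision, which makes all of these steps unnecessary.

Several related results are known in discrete time. Sahu and Kar~\cite{SK} bound the error probabilities and the expected stopping time of a consensus-based Gaussian sequential test. Li and Wang~\cite{LW} show, under regularity conditions, that consensus-based tests come within an additive constant of the optimal expected stopping time. Level crossings of perturbed random walks are treated in nonlinear renewal theory~\cite{Melfi} and in~\cite{AG}. We use none of these results.

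Our tools are classical. The two identities behind Lemma~\ref{lem:H} go back to Wald~\cite{Wald}, and its conditional error probability is the one studied by Berger, Brown and Wolpert~\cite{BBW}. Martingale calculations for DDMs can be found in~\cite{SFCLS}. Lemma~\ref{lem:moment} is a weighted form of the Lyapunov function method~\cite{Khas}. The idea of viewing the error as a change of threshold is taken from~\cite{SL}.

This paper makes three contributions, all for symmetric thresholds and zero initial evidence. First, we show that the expected decision time and the error rate of the reduced DDM are exact averages of the centralized formulas over a random threshold. Second, we bound the deviation of this random threshold from the nominal one $\eta$, uniformly in $\eta$. The bounds of~\cite{SL} follow for every $K$ above an explicit parameter-dependent constant and every $\eta\ge K/\sqrt\mu$. Third, we carry the proof over to the coupled DDM on a connected undirected graph, with a different constant.

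Section~\ref{sec:models} fixes the model. Section~\ref{sec:bounds} contains the entire proof. Section~\ref{sec:ext} gives two extensions on which the proof does not depend, and Section~\ref{sec:concl} concludes.

\section{Decision-Making Models}\label{sec:models}

In this section we recall the reduced DDM and list the facts from stochastic calculus that we need.

\subsection{The centralized and the reduced DDM}

Consider one node in a group of size $n$, with drift rate $\beta>0$ and node certainty index $\mu>0$. As in~\cite{SL}, the diffusion rate is normalized to one. We omit the node index. The centralized evidence $x$ and the error $\varepsilon$ start at zero and satisfy
\begin{equation}\label{eq:model}
\dd x=\beta\,\dd t+\frac{\dd W_1}{\sqrt n},\qquad
\dd\varepsilon=-\frac\mu2\,\varepsilon\,\dd t+\dd W_2,
\end{equation}
where $W_1$ and $W_2$ are independent standard Wiener processes. The reduced DDM is $y=x+\varepsilon$. For a threshold $\eta>0$, its decision time, expected decision time and error rate are
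\begin{gather*}
T=\inf\{t\ge0 : |y(t)|=\eta\},\\
\ET=\expt[T],\qquad \ER=\prob(y(T)=-\eta).
\end{gather*}
Given the past up to time $j$, the variable $y(j+1)$ is Gaussian with variance at least $(1-e^{-\mu})/\mu$. Hence $\prob(T>j)\le c^j$ for all integers $j\ge0$, with some $c=c(\eta,\mu)<1$, and so
\begin{equation}\label{eq:finite}
\ET\le 1/(1-c)<\infty .
\end{equation}

Set $\theta=2\beta n$ and, for $h\in\real$,
\[
r(h)=\frac1{1+e^{\theta h}},\qquad g(h)=h\tanh\frac{\theta h}{2}.
\]
The centralized DDM $x$ with thresholds $\pm h$, $h>0$, has error rate $r(h)$ and expected decision time $g(h)/\beta$~\cite{Bogacz}.

\subsection{Standard facts}

Let $\prob$ be the law of $(x,\varepsilon)$, and let $\prob^-$ be its law when $\beta$ is replaced by $-\beta$. Let $\tau$ be a stopping time that is almost surely finite under both laws. Besides It\^o's formula, we use the following textbook facts~\cite{KS}.
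\begin{itemize}
\item \emph{Likelihood ratio identity:} on events determined by time $\tau$, the density of $\prob^-$ with respect to $\prob$ is $e^{-\theta x(\tau)}$.
\item \emph{Wald's identity:} if $\expt[\tau]<\infty$, then $\expt[x(\tau)]=\beta\,\expt[\tau]$.
\item \emph{Optional stopping:} if $Z$ is a continuous local supermartingale with nonrandom $Z(0)$, bounded below by a constant on $[0,\tau]$, then $\expt[Z(\tau)]\le Z(0)$.
\end{itemize}

\section{Reduced DDM: Performance Bounds}\label{sec:bounds}

In this section we first express the performance through a random threshold. We then show that this threshold stays near $\eta$, and deduce the bounds.

\subsection{The effective threshold}

Let $S=y(T)/\eta\in\{-1,+1\}$ be the decision. Define the \emph{effective threshold} as the centralized evidence in favor of that decision:
\[
H=S\,x(T)=\eta-S\,\varepsilon(T).
\]

\begin{lemma}[\bit{Exact performance formulas}]\label{lem:H}
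For the reduced DDM with any threshold $\eta>0$, we have $\prob(S=-1\mid H)=r(H)$, and
\[
\ER=\expt[r(H)],\qquad \beta\,\ET=\expt[g(H)].
\]
\end{lemma}
\begin{IEEEproof}
The reflection $(x,\varepsilon)\mapsto(-x,-\varepsilon)$ carries $\prob$ to $\prob^-$, preserves $T$ and $H$, and reverses $S$. On $\{S=1\}$ we have $x(T)=H$. Thus, for every measurable $\phi\ge0$, the likelihood ratio identity gives
\begin{align*}
\expt[\phi(H);S=-1]&=\expt^-[\phi(H);S=1]\\
&=\expt[\phi(H)e^{-\theta H};S=1].
\end{align*}
So the conditional odds of an error given $H$ are $e^{-\theta H}$, that is, $\prob(S=-1\mid H)=r(H)$. Taking expectations gives the error rate. Since $\expt[S\mid H]=1-2r(H)=\tanh(\theta H/2)$, Wald's identity gives $\beta\,\ET=\expt[SH]=\expt[g(H)]$.
\end{IEEEproof}

\subsection{The error at the time of decision}

A Lyapunov function of $\varepsilon$ alone would give a bound that grows with $\ET$. We remove this growth by multiplying it with an exponential weight in $x$. Put $\kappa=\beta\theta$ and
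\begin{equation}\label{eq:constants}
C=\frac{\mu}{4\kappa}e^{12\kappa/\mu},\qquad D=e^{36\theta^2/\mu},\qquad
\delta_0=\frac{\log(CD)}{2\theta}.
\end{equation}
Note that $C\ge3$, because $e^u\ge u$.

\begin{lemma}[\bit{Uniform exponential moment}]\label{lem:moment}
For the reduced DDM with any threshold $\eta>0$,
\[
\expt\big[e^{2\theta|\varepsilon(T)|}\big]\le CD=e^{2\theta\delta_0}.
\]
\end{lemma}
\begin{IEEEproof}
Let $w(x)=\cosh(2\theta x)$ and $V=e^{q}$, where $q=\mu\varepsilon^2/4$. The generator
$\gen=\beta\partial_x+\frac1{2n}\partial_x^2-\frac\mu2\varepsilon\partial_\varepsilon+\frac12\partial_\varepsilon^2$
of~\eqref{eq:model} satisfies
\begin{align}
\gen w&=2\kappa\sinh(2\theta x)+4\kappa w\in[2\kappa w,\,6\kappa w],\notag\\
\gen V&=\tfrac\mu2\big(\tfrac12-q\big)V.\label{eq:AV}
\end{align}
Consider $Z=w(x)(V-C)$. With $b=\frac12+12\kappa/\mu$,
\begin{align*}
\gen Z&\le w\,(6\kappa V+\gen V-2\kappa C)\\
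&=w\big(\tfrac\mu2(b-q)e^q-2\kappa C\big)\le0,
\end{align*}
since $(b-q)e^q\le e^{b-1}\le e^{12\kappa/\mu}$. By It\^o's formula, $Z$ is a local supermartingale. It is bounded below on $[0,T]$: where $Z<0$ we have $V<C$, which bounds $|\varepsilon|$ and hence also $|x|\le\eta+|\varepsilon|$. Therefore $\expt[Z(T)]\le 1-C<0$.

Now let $s=e^{2\theta|\varepsilon(T)|}$. Since $x(T)=\pm\eta-\varepsilon(T)$ and $\log\cosh$ is even and $1$-Lipschitz, the ratio $w(x(T))/w(\eta)$ lies in $[1/s,s]$. Also $V\ge s^3/D$ at time $T$, because $\mu\varepsilon^2/4\ge6\theta|\varepsilon|-36\theta^2/\mu$. Hence
\[
\frac{Z(T)}{w(\eta)}\ge\frac{s^2}{D}-Cs\ge C\,(s-CD),
\]
where the last step is $(s-CD)^2\ge0$. Taking expectations gives $\expt[s]\le CD$.
\end{IEEEproof}

\subsection{The bounds}

\begin{theorem}[\bit{Performance bounds}]\label{thm:main}
Consider the reduced DDM~\eqref{eq:model}, and let $K_0=\sqrt\mu\,(\delta_0+1/\theta)$, with $\delta_0$ as in~\eqref{eq:constants}. For every $K\ge K_0$ and every threshold $\eta\ge\delta:=K/\sqrt\mu$:
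\begin{enumerate}
\item the expected decision time obeys
\begin{multline*}
\frac{\eta-\delta}{\beta}\tanh\big(\beta n(\eta-\delta)\big)\le\ET\\
\le\frac{\eta+\delta}{\beta}\tanh\big(\beta n(\eta+\delta)\big);
\end{multline*}
\item the error rate obeys
\[
\frac1{1+e^{2\beta n(\eta+\delta)}}\le\ER\le\frac1{1+e^{2\beta n(\eta-\delta)}}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $|H-\eta|=|\varepsilon(T)|$, Lemma~\ref{lem:moment} and Jensen's inequality give
\[
\expt|H-\eta|\le\delta_0,\qquad \expt\big[e^{\pm\theta H}\big]\le e^{\theta(\pm\eta+\delta_0)}.
\]

We begin with (i). For all real $h$ we have $h-1/\theta\le g(h)\le|h|$, because $h-g(h)=2h/(1+e^{\theta h})$ and $e^u\ge2u$. Thus Lemma~\ref{lem:H} yields
\begin{equation}\label{eq:time}
\eta-\delta_0-1/\theta\le\beta\,\ET\le\eta+\delta_0 .
\end{equation}
As $\delta\ge\delta_0+1/\theta$, the left side is at least $\eta-\delta\ge g(\eta-\delta)$, and the right side is at most $\eta+\delta-1/\theta\le g(\eta+\delta)$.

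For (ii), Lemma~\ref{lem:H} and the convexity of $u\mapsto1/(1+u)$ on $[0,\infty)$ give
\[
\ER\ge\frac1{1+\expt[e^{\theta H}]},\qquad 1-\ER\ge\frac1{1+\expt[e^{-\theta H}]}.
\]
Consequently
\begin{equation}\label{eq:error}
r(\eta+\delta_0)\le\ER\le r(\eta-\delta_0),
\end{equation}
and (ii) follows because $r$ is decreasing and $\delta\ge\delta_0$.
\end{IEEEproof}

\begin{remark}[\bit{Comparison with the original statement}]
Proposition~8 of~\cite{SL} asserts (i) and (ii), for large $\eta$ and sufficiently large $K$, with probability higher than $2\prob_{\mathrm{lower}}(K,\mu,\ET)-1$, a number less than one. The quantities $\ET$ and $\ER$ are not random, and Theorem~\ref{thm:main} proves the inequalities outright. It therefore contains that assertion. It also applies when $K$ is fixed and $\eta\to\infty$, where the stated probability becomes negative.
\end{remark}

\begin{remark}[\bit{The meaning of ``large''}]
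The threshold must be large relative to $K$, since the left side of (i) diverges as $K\to\infty$ with $\eta$ fixed. Moreover, no fixed pair $(K,\eta)$ with $\eta>\delta$ works for all $\beta$ and $n$. Indeed, the bound~\eqref{eq:finite} involves neither parameter, whereas the left side of (i) tends to $n(\eta-\delta)^2$ as $\beta\to0$.
\end{remark}

\section{Extensions}\label{sec:ext}

In this section we recover the event of high probability that underlies the argument in~\cite{SL}, and then turn to the coupled DDM.

\subsection{A pathwise form of the bounds}

By Lemma~\ref{lem:H}, the random variables $g(H)/\beta$ and $r(H)$ have means $\ET$ and $\ER$. For these variables, the bounds can be read literally as a statement of high probability. Define
\begin{gather*}
G(K)=\big(e^{K^2/2}-1\big)\Big(\frac{\sqrt\pi}{\sqrt2\,K}+\frac1{2K^2}\Big)-\frac12,\\
p=\exp\Big(-\frac{\mu\,\ET}{2G(K)}\Big).
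\end{gather*}
This is the value of $\prob_{\mathrm{lower}}(K,\mu,\ET)$ that results from the mean passage time bound $(2/\mu)G(K)$ in~\cite[Lemma~6]{SL}. The displayed definition of $\prob_{\mathrm{lower}}$ in the arXiv version has $\mu/2$ in place of $2/\mu$, which we take to be a misprint. Theorem~\ref{thm:main} is unaffected by the choice.

\begin{proposition}[\bit{Pathwise bounds}]\label{prop:path}
There is an absolute constant $K_1$ with the following property. For the reduced DDM with $K\ge K_1$ and $\eta\ge\delta=K/\sqrt\mu$, the event $\max_{t\le T}|\varepsilon(t)|<\delta$ has probability at least $2p-1$. On this event, $g(H)/\beta$ and $r(H)$ satisfy the bounds (i) and (ii), respectively.
\end{proposition}
\begin{IEEEproof}
The even, nonnegative function
\[
U(z)=\int_0^z\!\!\int_0^a e^{(a^2-b^2)/2}\,\dd b\,\dd a
\]
solves $U''-zU'=1$. Hence $\frac2\mu U(\sqrt\mu\,\varepsilon(t))-t$ is a local martingale. Stop it at $\tau\wedge T$, where $\tau$ is the first time that $|\varepsilon|=\delta$. This gives
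\[
\tfrac2\mu\,U(K)\,\prob(\tau\le T)\le\expt[\tau\wedge T]\le\ET .
\]
As $K\to\infty$, both $G(K)$ and, by l'H\^opital's rule, $U(K)$ are asymptotic to $\sqrt{\pi/2}\,e^{K^2/2}/K$. Choose $K_1$ so that $U\ge G\log2>0$ on $[K_1,\infty)$. With $v=-\log p$, the concavity of $1-e^{-v}$ gives
\[
\prob(\tau\le T)\le\min\{1,v/\log2\}\le2(1-e^{-v})=2(1-p).
\]
On $\{\tau>T\}$ we have $|H-\eta|<\delta$, and $g$ and $r$ are monotone on $[0,\infty)$.
\end{IEEEproof}

\subsection{The coupled DDM}

Let $L$ be the Laplacian of a connected undirected graph on $n\ge2$ nodes, and let $\lambda$ be its smallest positive eigenvalue. The coupled DDM is
\[
\dd\bs x=(\beta\bs1-L\bs x)\,\dd t+\dd\bs W,\qquad\bs x(0)=\bs0,
\]
where $\beta>0$ and $\bs W$ is a standard Wiener process in $\real^n$. Node $k$ decides when $|x_k|$ first reaches $\eta$, and the dynamics continue after any decision. Write $\ET_k$ and $\ER_k$ for its expected decision time and error rate. Let $\delta_0'$ be the constant obtained from~\eqref{eq:constants} by replacing $\mu$ with $2\lambda$ and multiplying $C$ by $e^{n/2}$.

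\begin{proposition}[\bit{Bounds for the coupled DDM}]\label{prop:coupled}
If $\eta\ge\delta\ge\delta_0'+1/\theta$, then $\ET_k$ and $\ER_k$ satisfy (i) and (ii) at every node $k$. Moreover, $\ET_k$ exceeds the expected decision time of the centralized DDM with the same error rate by at most $(2\delta_0'+1/\theta)/\beta$.
\end{proposition}
\begin{IEEEproof}
Write $\bs x=x\bs1+\bs\epsilon$, where $x=\bs1^\top\bs x/n$. Then $x$ is the centralized DDM, and $\dd\bs\epsilon=-L\bs\epsilon\,\dd t+\Pi\,\dd\bs W$, where $\Pi$ is the orthogonal projection onto $\bs1^\perp$. Since $\Pi\bs1=\bs0$, the processes $x$ and $\bs\epsilon$ are independent. The conditional variance of $x_k$ over a unit time step is at least $1/n$, so $\ET_k<\infty$ as before. The proof of Lemma~\ref{lem:H} now applies to $(x,\bs\epsilon)$, with $y=x_k$.

In Lemma~\ref{lem:moment}, take $V=e^q$ with $q=\lambda\|\bs\epsilon\|^2/2$. Since $\bs\epsilon^\top L\bs\epsilon\ge\lambda\|\bs\epsilon\|^2$, identity~\eqref{eq:AV} is replaced by
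\begin{align*}
\gen V&=\Big(\frac{\lambda(n-1)+\lambda^2\|\bs\epsilon\|^2}{2}-\lambda\,\bs\epsilon^\top L\bs\epsilon\Big)V\\
&\le\lambda\Big(\frac{n-1}2-q\Big)V .
\end{align*}
Thus $\mu$ becomes $2\lambda$, and $b$ becomes $(n-1)/2+6\kappa/\lambda$. The factor $e^{n/2}$ in $C$ absorbs the increase in $b$. Because $|\epsilon_k|\le\|\bs\epsilon\|$, the rest of that proof holds with $\|\bs\epsilon\|$ in place of $|\varepsilon|$. We obtain \eqref{eq:time} and \eqref{eq:error} with $\delta_0'$, and hence (i) and (ii).

Finally, define $\eta^*$ by $r(\eta^*)=\ER_k$. By~\eqref{eq:error}, $\eta^*\ge\eta-\delta_0'>0$. By~\eqref{eq:time}, $\beta\,\ET_k\le\eta^*+2\delta_0'\le g(\eta^*)+2\delta_0'+1/\theta$.
\end{IEEEproof}

The last assertion is a continuous-time counterpart of the order-2 optimality in~\cite{LW}. It also quantifies the asymptotic optimality stated in~\cite[Proposition~2]{SL}.

\section{Conclusions and Future Directions}\label{sec:concl}

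With symmetric thresholds and zero initial evidence, the reduced DDM has the performance of a centralized DDM with a random threshold. One supermartingale keeps that threshold close to the nominal one, and the performance bounds of~\cite{SL} follow from Jensen's inequality.

Our constants were chosen to keep the proof short, and they are conservative. For the least central node in the example of~\cite{SL} ($n=9$, $\beta=0.1$, $\mu=1.6$), the shift $K_0/\sqrt\mu$ is about $21$, while the correction fitted there to simulations is about $1.1$. Since $K_0$ depends on $\mu$, our bounds also do not establish the observed proportionality of that correction to $1/\sqrt\mu$. By Lemma~\ref{lem:H}, a sharp correction would follow from the law of $H-\eta$ for large $\eta$, and it would be useful to determine this law.

\begin{thebibliography}{99}

\bibitem{Bogacz} R. Bogacz, E. Brown, J. Moehlis, P. Holmes, and J. D. Cohen, ``The physics of optimal decision making: A formal analysis of models of performance in two-alternative forced-choice tasks,'' \emph{Psychological Review}, vol. 113, pp. 700--765, 2006.

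\bibitem{PSL} I. Poulakakis, L. Scardovi, and N. E. Leonard, ``Node classification in networks of stochastic evidence accumulators,'' arXiv:1210.4235, 2012.

\bibitem{SL} V. Srivastava and N. E. Leonard, ``Collective decision-making in ideal networks: The speed-accuracy tradeoff,'' \emph{IEEE Transactions on Control of Network Systems}, vol. 1, 2014. Statement numbers refer to arXiv:1402.3634.

\bibitem{NRS} A. G. Nobile, L. M. Ricciardi, and L. Sacerdote, ``Exponential trends of Ornstein-Uhlenbeck first-passage-time densities,'' \emph{Journal of Applied Probability}, vol. 22, pp. 360--369, 1985.

\bibitem{SK} A. K. Sahu and S. Kar, ``Distributed sequential detection for Gaussian shift-in-mean hypothesis testing,'' arXiv:1411.7716, 2014.

\bibitem{LW} S. Li and X. Wang, ``Order-2 asymptotic optimality of the fully distributed sequential hypothesis test,'' arXiv:1606.04203, 2016.

\bibitem{Melfi} V. F. Melfi, ``Nonlinear Markov renewal theory with statistical applications,'' \emph{Annals of Probability}, vol. 20, pp. 753--771, 1992.

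\bibitem{AG} V. F. Araman and P. W. Glynn, ``Tail asymptotics for the maximum of perturbed random walk,'' \emph{Annals of Applied Probability}, vol. 16, pp. 1411--1431, 2006.

\bibitem{Wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.

\bibitem{BBW} J. O. Berger, L. D. Brown, and R. L. Wolpert, ``A unified conditional frequentist and Bayesian test for fixed and sequential simple hypothesis testing,'' \emph{Annals of Statistics}, vol. 22, pp. 1787--1807, 1994.

\bibitem{SFCLS} V. Srivastava, S. F. Feng, J. D. Cohen, N. E. Leonard, and A. Shenhav, ``A martingale analysis of first passage times of time-dependent Wiener diffusion models,'' arXiv:1508.03373, 2015.

\bibitem{Khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.

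\end{thebibliography}

\end{document}
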